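\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newcommand{\oW}{\overline{W}}

\begin{document}

\title{One Reused Key Achieves Shannon Capacity with Per-Slot Secrecy in a Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shah, Parameswaran and Sharma showed that a degraded wiretap channel of positive secrecy capacity can, after a start-up phase, carry independent uniform messages at the Shannon capacity, with each slot's message individually secret from all of the eavesdropper's observations. We give a short proof. A single key serves for all slots, and one entropy bound replaces the induction over slots. The proof gives strong secrecy, and its error and leakage bounds do not grow with time.
\end{abstract}

\section{Introduction}
Shannon \cite{shannon49} proved that a uniform key as long as the message gives perfect secrecy. Wyner \cite{wyner} showed that no key is needed when the eavesdropper's channel is degraded, provided the rate is lowered from the capacity $C$ of the main channel to the secrecy capacity $R_s$. Strong secrecy at rate $R_s$ was obtained in \cite{csiszar} and \cite{maurer}.

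The loss in rate can be avoided if independent messages need only be secret one at a time. This idea goes back to Carleial and Hellman \cite{carleial}. In \cite{kyo} it is developed, through channel resolvability, for several messages that share a codeword, each of rate at most $R_s$.

Shah, Parameswaran and Sharma \cite{sps} encrypt the message of each slot with the message of the slot before it. Their main theorem states that, when $\lambda=C/R_s$ is an integer, rate $C$ is achievable with zero leakage rate from slot $\lambda$ onwards. The proof is an induction over slots, with separate chain-rule expansions for old and new messages and for the two parts of each message. A similar induction is used for the multiple access channel in \cite{mac}. In \cite{buffer} a key buffer keeps several recent messages jointly secret, and the leakage is again expanded term by term. The individual secrecy of chained pads in a noiseless cipher system with a perfect key is noted in \cite[Sec.~III-B]{msb}.

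We prove the theorem of \cite{sps} from the same two ingredients, a wiretap code and a channel code, and we keep its idea of using earlier messages as key. There are two simplifications. First, the key is never updated, so decoding errors do not accumulate. Second, we work with the strings that enter the encoders in place of the messages. These strings are independent, so Eve may be handed every ciphertext, and what is left to analyse is at most $\lambda$ independent uses of the wiretap code. The independence is the usual property of the one-time pad, called the crypto lemma in \cite{forney}, and giving Eve extra information is a standard device. The same argument applies to the original scheme of \cite{sps}. For $\lambda=2$ we lengthen the first slot, and we show that the theorem can fail without this change.

Section II gives the model and the code. Section III contains the theorem and its proof, followed by comments on which the proof does not depend. Section IV treats the Gaussian channel, and Section V concludes.

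On notation: logarithms are to base 2, $\oplus$ is bitwise XOR, and $U_A$ is the concatenation, in some fixed order, of the strings $U_t$ with $t\in A$.

\section{Channel Model and Problem Statement}
Alice transmits over a discrete memoryless degraded wiretap channel $p(y,z|x)$. Bob observes $Y$ and Eve observes $Z$. There is no feedback and no key shared in advance. Put
\begin{equation*}
C=\max_{p(x)}I(X;Y),\qquad R_s=\max_{p(x)}[I(X;Y)-I(X;Z)].
\end{equation*}
As in \cite{sps}, we assume that $R_s>0$ and that $\lambda=C/R_s$ is an integer. Comment 4 treats other ratios.

A \emph{mini-slot} is $n$ channel uses. Slot $k$ has two mini-slots if $1<k<\lambda$ and one otherwise, except that slot 1 has two when $\lambda=2$ (see Comment 2). The source produces independent uniform $b$-bit blocks $W_1,W_2,\ldots$. The message $\oW_k$ of slot $k$ consists of the next few unsent blocks, and it is available to Alice from the start of that slot. We write $\widehat W_k$ for Bob's estimate of it at the end of the slot, and $Z^{(k)}$ for everything Eve receives in slots $1,\ldots,k$.

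\textit{Definition 1}: A sequence of schemes indexed by $n$ achieves the leakage-rate pair $(0,R)$ in slot $k$ if, as $n\to\infty$, the number of bits of $\oW_k$ per channel use of slot $k$ tends to $R$, $\Pr(\widehat W_k\ne\oW_k)\to0$, and $\frac1n I(\oW_m;Z^{(k)})\to0$ for each $m\le k$. The secrecy is \emph{strong} if the last limit holds without the factor $\frac1n$.

We use two classical coding theorems, both for a single uniform message sent in $n$ channel uses.
\begin{itemize}
\item At every rate below $C$ there are codes whose average error probability tends to $0$ \cite{shannon48}.
\item At every rate below $R_s$ there are codes, with stochastic encoders, for which Bob's average error probability and the mutual information between the message and Eve's output both tend to $0$ \cite{wyner,csiszar,maurer}.
\end{itemize}
Apply them at rates $\lambda r$ and $r$, and let $r$ increase to $R_s$ slowly enough with $n$. This gives $b=b_n$ with $b/n\to R_s$, and encoders
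\begin{equation*}
f_d:\{0,1\}^{\lambda b}\to\mathcal X^n,\qquad f_s:\{0,1\}^{b}\to\mathcal X^n .
\end{equation*}
The channel code $f_d$ has error probability $\delta_n\to0$. The wiretap code $f_s$ has error probability $\epsilon_n\to0$ and leaks $\eta_n\to0$ bits. Each use of $f_s$ draws fresh private randomness.

\subsection{Encoder}
Call slot $k$ \emph{initial} if $k=1$ or $k<\lambda$. In each mini-slot of an initial slot, Alice sends one block with $f_s$. The number of these mini-slots is $\lambda$ if $\lambda\le2$, and $2\lambda-3\ge\lambda$ otherwise. So the initial slots deliver the key
\begin{equation*}
K=(W_1,\ldots,W_\lambda).
\end{equation*}
In every later slot, $\oW_k$ consists of $\lambda$ blocks and Alice sends $f_d(\oW_k\oplus K)$.

\subsection{Decoder}
Bob decodes each mini-slot by itself. After the initial slots, he XORs each decoded string with his estimate of $K$.

\section{Capacity of Wiretap Channel}
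\begin{thm}\label{main}
In the model of Section II, the pair $(0,C)$ is achievable with strong secrecy in all slots $k\ge\lambda$. More precisely, for all $1\le m\le k$ the scheme above satisfies
\begin{align}
\Pr(\widehat W_k\ne\oW_k)&\le\lambda\epsilon_n+\delta_n,\label{err}\\
I(\oW_m;Z^{(k)})&\le\lambda\eta_n.\label{leak}
\end{align}
\end{thm}

\textit{Proof of Achievability}: Each slot $k\ge\lambda$ carries $\lambda b$ bits in $n$ channel uses, and $\lambda b/n\to C$.

Let $U_t$ be the string given to $f_s$ or $f_d$ in mini-slot $t$, and let $Z_t$ be Eve's output in that mini-slot. The string $U_t$ consists of fresh uniform bits, possibly XORed with earlier blocks, so it is uniform given the entire past. The output $Z_t$ is produced from $U_t$ with fresh randomness. Hence
\begin{equation}\label{ind}
\text{the pairs }(U_t,Z_t),\ t\ge1,\text{ are independent.}
\end{equation}

Bob recovers $\oW_k$ from at most $\lambda$ uses of $f_s$ and at most one use of $f_d$, all with uniform inputs. The union bound gives (\ref{err}).

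For the leakage, fix $m\le k$ and let $t$ range over the mini-slots of slots $1,\ldots,k$. There is a set $A$ of at most $\lambda$ wiretap-coded mini-slots such that
\begin{equation}\label{form}
\oW_m=U_A\oplus G,
\end{equation}
where $G$ is a function of $T=(U_t,Z_t)_{t\notin A}$. Indeed, if slot $m$ is initial, let $A$ be its own mini-slots and $G=0$. Otherwise let $A=\{1,\ldots,\lambda\}$, so that $U_A=K$, and let $G$ be the ciphertext of slot $m$. Now give $T$ to Eve:
\begin{align}
H(\oW_m|Z^{(k)})&\ge H(\oW_m|Z_A,T)=H(U_A|Z_A,T)\nonumber\\
&=\sum_{t\in A}H(U_t|Z_t)=|A|(b-\eta_n).\label{key}
\end{align}
The inequality holds because $(Z_A,T)$ contains $Z^{(k)}$. The three equalities follow from (\ref{form}), from (\ref{ind}), and from the definition of $\eta_n$. Since $H(\oW_m)=|A|b$, this proves (\ref{leak}).\hfill$\square$

\medskip
\textit{Comment 1 (the original scheme)}: The scheme of \cite[Sec.~II]{sps} sends a fresh block $S_k$ with $f_s$ in each slot $k\le\lambda$. It also sends a ciphertext $E_k$ with a channel code in each slot $k\ge2$, using $\oW_{k-1}$ as key. Each of these transmissions takes one mini-slot. Thus $\oW_1=S_1$ and
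\begin{equation*}
\oW_k=\begin{cases}(S_k,\ \oW_{k-1}\oplus E_k),&2\le k\le\lambda,\\
\oW_{k-1}\oplus E_k,&k>\lambda.\end{cases}
\end{equation*}
Statement (\ref{ind}) holds for the same reason as before. Unrolling the recursion gives $\oW_m=(S_j,\ldots,S_1)\oplus G$, where $j=\min(m,\lambda)$ and $G$ is a function of $E_2,\ldots,E_m$. This is (\ref{form}), so (\ref{key}) gives, for every $\lambda\ge1$ and all $m\le k$,
\begin{equation*}
I(\oW_m;Z^{(k)})\le\min(m,\lambda)\,\eta_n .
\end{equation*}
Bob needs fewer than $2k$ correct decodings to recover $\oW_k$, so his error probability tends to $0$ for each fixed $k$.

The proof in \cite{sps} states the factor $2$ where we have $\min(m,\lambda)$. Its induction assumes a leakage of $2n\epsilon$ and then uses $n\epsilon$, so it does not establish that factor. Any factor independent of $n$ suffices for the theorem.

\medskip
\textit{Comment 2 (slot lengths)}: For $\lambda\ge2$, slot $\lambda$ has two mini-slots in the model section of \cite{sps} and one in its proof. We have followed the proof, as one must to get rate $C$ in slot $\lambda$ itself. With the other convention the first $\lambda$ slots have $(2\lambda-1)n$ channel uses. By Wyner's converse \cite{wyner}, a reliable message with vanishing leakage rate then has at most $(2\lambda-1)nR_s+o(n)$ bits, which falls short of the required $2nC$.

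When $\lambda=2$, one mini-slot in each of slots 1 and 2 is not always enough either. Take $Y=X\in\{0,1,2,3\}$ and $Z=\max(X,1)$. Then $H(X|Z)\le\Pr(X\le1)$, $R_s=1$ and $C=2$. Let $X_1,X_2$ be the input words of the two slots, and suppose that $\oW_2$ has $2n-o(n)$ bits and is decoded reliably. Since $X_1$ is independent of $\oW_2$, Fano's inequality gives
\begin{equation*}
H(X_2)\ge I(\oW_2;X_2|X_1)=2n-o(n).
\end{equation*}
By concavity of entropy, the time-averaged input distribution of slot 2 tends to the uniform one. Hence $H(X_2|Z_2)\le n/2+o(n)$, and by Fano's inequality again,
\begin{align*}
H(\oW_2|Z^{(2)})&\le H(X_1|Z_1)+H(X_2|Z_2)+o(n)\\
&\le 3n/2+o(n).
\end{align*}
So at least $n/2-o(n)$ bits leak. This is the reason for the longer first slot when $\lambda=2$.

\medskip
\textit{Comment 3 (what is kept secret)}: As in \cite{sps}, the guarantee concerns one slot's message at a time, and it relies on the messages being independent and uniform. The XOR of two full-rate messages is a function of the ciphertexts, both here and in \cite{sps}, and is not protected. By Wyner's converse, no scheme keeps the whole stream jointly secret at a rate above $R_s$.

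Joint secrecy for a window of fixed length $N$, the criterion of \cite{buffer}, needs only a longer start-up. Send $N\lambda$ blocks with $f_s$, split them into $N$ keys, and use these keys cyclically. Any $N$ consecutive encrypted messages together have the form (\ref{form}) with $|A|=N\lambda$. By (\ref{key}) they jointly leak at most $N\lambda\eta_n$ bits.

\medskip
\textit{Comment 4 (non-integer ratio)}: If $C/R_s$ is not an integer, take $\lambda=\lceil C/R_s\rceil$ and $b/n\to C/\lambda$. Both codes still exist, and the same proof gives rate $C$ in all slots $k\ge\lambda$. With $\lambda=\lfloor C/R_s\rfloor$ and $b/n\to R_s$ it gives the rate $\lambda R_s$ mentioned in \cite{sps}.

\section{Examples}
\subsection{Gaussian Wiretap Channel}
Let the input have average power at most $P>0$, and let Bob and Eve see additive Gaussian noise of variances $0<\sigma_b^2<\sigma_e^2$. Then
\begin{equation*}
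C=\frac12\log\Big(1+\frac P{\sigma_b^2}\Big),\qquad
R_s=C-\frac12\log\Big(1+\frac P{\sigma_e^2}\Big).
\end{equation*}
Codes $f_d$ and $f_s$ that meet the power constraint exist, with vanishing error probabilities and $\eta_n=o(n)$ \cite{shannon48,gauss}. Every mini-slot uses one of them on a uniform input, so the scheme meets the constraint too. The proof of Theorem~\ref{main} takes entropies only of bit strings, so it remains valid for real-valued outputs. Thus $(0,C)$ is achievable, in the sense of Definition 1, in all slots $k\ge\lambda=\lceil C/R_s\rceil$.

\section{Conclusion}
Once the ciphertexts are revealed, each slot's message is a known shift of at most $\lambda$ wiretap-coded blocks, and the ciphertexts say nothing about those blocks. This observation proves the theorem of \cite{sps}. It also shows that the key need not be renewed, which removes the growth of the error probability and the restarts used in \cite{sps} to control it.

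\begin{thebibliography}{99}
\bibitem{shannon49} C. E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol.~28, pp.~656--715, 1949.
\bibitem{wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, pp.~1355--1387, 1975.
\bibitem{csiszar} I. Csisz\'ar, ``Almost independence and secrecy capacity,'' \emph{Probl. Inf. Transm.}, vol.~32, no.~1, pp.~40--47, 1996.
\bibitem{maurer} U. Maurer and S. Wolf, ``Information-theoretic key agreement: From weak to strong secrecy for free,'' in \emph{Proc. EUROCRYPT}, 2000, pp.~351--368.
\bibitem{carleial} A. B. Carleial and M. E. Hellman, ``A note on Wyner's wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~23, no.~3, pp.~387--390, 1977.
\bibitem{kyo} D. Kobayashi, H. Yamamoto and T. Ogawa, ``Secure multiplex coding attaining channel capacity in wiretap channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~12, pp.~8131--8143, 2013.
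\bibitem{sps} S. M. Shah, S. Parameswaran and V. Sharma, ``Previous messages provide the key to achieve Shannon capacity in a wiretap channel,'' in \emph{Proc. IEEE ICC Workshops}, 2013, pp.~697--701; arXiv:1404.5945.
\bibitem{mac} S. M. Shah and V. Sharma, ``Achieving Shannon capacity region as secrecy rate region in a multiple access wiretap channel,'' arXiv:1410.8794.
\bibitem{buffer} S. M. Shah and V. Sharma, ``Enhancing secrecy rates in a wiretap channel,'' \emph{Digital Commun. Netw.}, vol.~6, no.~1, pp.~129--135, 2020; arXiv:1505.01374.
\bibitem{msb} A. S. Mansour, R. F. Schaefer and H. Boche, ``On the capacity of broadcast channels with degraded message sets and message cognition under different secrecy constraints,'' arXiv:1501.04490.
\bibitem{forney} G. D. Forney, Jr., ``On the role of MMSE estimation in approaching the information-theoretic limits of linear Gaussian channels: Shannon meets Wiener,'' in \emph{Proc. 41st Allerton Conf.}, 2003.
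\bibitem{shannon48} C. E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol.~27, pp.~379--423 and 623--656, 1948.
\bibitem{gauss} S. K. Leung-Yan-Cheong and M. E. Hellman, ``The Gaussian wire-tap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~4, pp.~451--456, 1978.
\end{thebibliography}

\end{document}
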